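\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}

\title{Large support of marginally constrained Gaussian process priors through bracketing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonparametric prior is commonly justified by showing that it has large Kullback--Leibler support. Tang and Rao proved such a theorem for a sigmoid Gaussian process prior on densities with a prescribed marginal. Their proof combines a positive approximation of the true density, a stability estimate for the normalized sigmoid transform, and a cited theorem on Gaussian small balls. In this paper, we give a shorter, self-contained proof of the full theorem. The idea is to trap the \emph{unnormalized} random density in a thin bracket just above the true conditional density, which bounds the divergence in one line. That the bracket has positive probability follows by separating a single normal variable from the process. No stability estimate, series expansion or result from the theory of Gaussian measures is needed.
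\end{abstract}

\section{Introduction}

Gaussian processes are a convenient source of priors on probability densities: one passes a random function through a positive link and normalizes. Before using such a prior, one wants to know that it does not rule out the distribution generating the data. The usual requirement is that every Kullback--Leibler (KL) neighborhood of the true density have positive prior mass, which implies weak consistency of the posterior~\citep{schwartz}. Two things make this awkward to check. The normalizing constant depends on the whole random function, and the true density may vanish where densities drawn from the prior cannot.

We consider this problem for the model of \citet{tang}. There, some coordinates of each observation have a known marginal density. For example, the age distribution in a survey might be available from a census. The conditional density of the other coordinates is proportional to a centering density times the sigmoid of a Gaussian process. Theorem~1 of~\citep{tang} says that on a compact space, the KL support of this prior contains every density with the prescribed marginal and a continuous conditional.

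Our proof of this theorem removes both difficulties with one observation. If $q$ is a probability density, then
\begin{equation}\label{eq:idea}
 g\ge q \quad\text{and}\quad \int g\le 1+\epsilon
 \qquad\Longrightarrow\qquad
 \frac{g}{\int g}\ \ge\ \frac{q}{1+\epsilon}.
\end{equation}
The divergence from $q$ to the normalized $g$ is then at most $\log(1+\epsilon)$, whether or not $q$ has zeros. We write down a nonempty open set of sample paths to which \eqref{eq:idea} applies, and show directly that the Gaussian process falls in it with positive probability.

\section{Related work}

The closest work is the original proof of \citet{tang}, whose model extends the density sampler of \citet{adams}. The authors first replace the true conditional density by a strictly positive one, and express the latter through a latent function. They then prove a stability lemma, bounding log-ratios of normalized densities by the uniform distance between latent functions. Next, they split the divergence into the errors made in these two steps. Finally, they cite Theorem~4 of \citet{ghosalroy} for the positive probability of a uniform ball. Reductions to uniform balls are also the usual route for the related logistic Gaussian process priors~\citep{tokdarghosh,tokdarzhu,gautier}. From the argument of~\citep{tang} we retain only the idea of applying the inverse sigmoid to a rescaled density ratio, which we use to see that our open set is nonempty.\footnote{In the arXiv text of~\citep{tang}, the positive replacement $(q+\xi)/(1+\xi)$ integrates to one only on a space of unit volume, and the rescaled ratio attains the value $1$, where the inverse sigmoid is infinite. Both points are easily repaired, and neither arises here.}

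Much of the work in that proof lies inside the cited theorem. \citet{ghosalroy} prove it using Mercer's theorem, the Karhunen--Lo\`eve expansion, and convergence of this expansion in the supremum norm. \citet{tokdarghosh} instead condition on a grid and bound the conditional mean and variance. A shorter route is that of \citet[Lemma~5.1]{vdv}, who use a countable cover and an independent copy of the process to treat balls at the origin, and then move these balls with the Cameron--Martin theorem. \citet[Exercise~4.25]{eldredge} also derives full support by translation, and asks whether the Cameron--Martin theorem can be avoided.

Our Lemma~\ref{lm:open} is thus a classical fact, and its covering step is the standard one found in these last two sources. Only one shift, by a finite combination of kernel sections, has to be removed. We do this by ordinary regression on one normal variable, an old device which proves the little of the Cameron--Martin theorem that is needed. Inequality~\eqref{eq:idea} is also familiar: \citet[Section~3]{ggv} build discrete priors from normalized upper brackets. Our contribution is to use the bracket as an \emph{event} for the Gaussian process, so that these elementary pieces prove the whole theorem.

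\section{Problem statement and proposed approach}

For $A\subset\{1,\dots,d\}$, write a point of the sample space as $z=(x,y)$, where $x\in\X_A$ collects the coordinates in $A$ and $y\in\X_{A^c}$ the others. The space $\X=\X_A\times\X_{A^c}\subset\mathbb{R}^d$ is compact, and $C(\X)$ denotes its continuous real functions under the supremum norm. Integrals in $y$ are over $\X_{A^c}$.

\subsection{The nonparametric Bayesian model}

Fix a marginal density $p_A(x)$ and a centering conditional density $\pi_0(y|x)$. We use only $\int\pi_0(y|x)\,dy\le1$, so $\pi_0$ may also be the restriction of a density on a larger space. Let $\sigma(t)=1/(1+e^{-t})$, and for $w\in C(\X)$ define
\begin{equation}\label{eq:map}
 f_w(x,y)=p_A(x)\,\frac{\pi_0(y|x)\,\sigma(w(x,y))}{\int\pi_0(y'|x)\,\sigma(w(x,y'))\,dy'}.
\end{equation}
The prior $\Pi$ is the law of $f_\lambda$, where $\lambda$ is a Gaussian process on $\X$ with covariance kernel $k$. The target class $\mathcal F$ consists of the densities $f(x,y)=p_A(x)q(y|x)$ whose conditional density $q$ is continuous on $\X$. In particular, $q$ may vanish.

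\subsection{Large support and consistency properties}

The condition on the kernel is that
\begin{equation}\label{eq:dense}
 \mathcal S=\operatorname{span}\{k(z,\cdot):z\in\X\}\quad\text{is a dense subset of } C(\X).
\end{equation}
In~\citep{tang}, this is expressed by saying that the RKHS of $k$ is all of $C(\X)$, following \citet{ghosalroy}, who use that name for the uniform closure of the span.\footnote{The Hilbert space reading of the hypothesis is covered too. If the Hilbert space of $k$ equals $C(\X)$, or is merely a dense subset of it, then its inclusion in $C(\X)$ is continuous by the closed graph theorem. Since $\mathcal S$ is dense in the Hilbert norm, \eqref{eq:dense} follows.} We first record the one property of the process that we need.

\begin{lemma}\label{lm:open}
Let $\lambda$ be a Gaussian process on $\X$ with continuous sample paths, whose kernel satisfies~\eqref{eq:dense}. Then $P(\lambda\in U)>0$ for every nonempty open set $U\subset C(\X)$.
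\end{lemma}

The large support theorem is next. Both statements are proved in Appendix~\ref{app}.

\begin{theorem}\label{thm:main}
Let $\lambda$ be as in Lemma~\ref{lm:open}, and let $\pi_0$ be continuous and strictly positive on $\X$. Then for every $f\in\mathcal F$ and $\epsilon>0$,
\[
 P\big(f\le(1+\epsilon)f_\lambda \text{ on } \X\big)>0.
\]
In particular, the KL support of $\Pi$ contains $\mathcal F$.
\end{theorem}

The last assertion is Theorem~1 of \citet{tang}. Their further assumptions, that $p_A$ is strictly positive and that the mean function is a continuous element of the RKHS, are not invoked. As in their paper, weak consistency at every $f\in\mathcal F$ is then a consequence of the following result, which plays no part in the proof of Theorem~\ref{thm:main}.

\begin{theorem}[\citet{schwartz}]
For independent observations from a density $f$ lying in the KL support of the prior, the posterior is weakly consistent at $f$.
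\end{theorem}

\subsection{Connection with exact prior simulation}

The rejection sampler of~\citep{adams,tang} explains our choice of open set. Given $x$, it proposes $y$ from $\pi_0$ and accepts with probability $\sigma(\lambda(x,y))$. To produce draws from $q$, it should accept with probability $q/(M\pi_0)$ for a large constant $M$. We ask that it accept slightly more often than this at every point, by a margin below $\epsilon/M$. Then no region loses accepted mass, while the overall acceptance rate grows by a factor of at most $1+\epsilon$. This is the situation in~\eqref{eq:idea}.

\section{Conclusions}

We have proved the large support theorem of \citet{tang} from a bracket and a one-dimensional integral. Since no estimate specific to the sigmoid is involved, the proof applies unchanged to any increasing homeomorphism $\sigma:\mathbb{R}\to(0,1)$, such as the probit link. Moreover, the bracket does not depend on the Gaussian process. The theorem therefore persists under a prior on the kernel hyperparameters, provided the hypotheses of Lemma~\ref{lm:open} hold on a set of hyperparameters of positive probability.

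Like the original proof, ours is qualitative and uses compactness. Contraction rates would require, among other things, a quantitative lower bound on the probability of the bracket.

\appendix
\section{Appendix: Large support and weak posterior consistency}\label{app}

\subsection{Basics of consistency}

\begin{definition}[KL support]
Let $\KL(f,g)=\int_{\{f>0\}} f\log(f/g)$. The KL support of $\Pi$ is the set of densities $f$ such that $\Pi\{g:\KL(f,g)<\epsilon\}>0$ for all $\epsilon>0$.
\end{definition}

\begin{definition}[weak consistency]
The posterior is weakly consistent at $f$ if, under independent sampling from $f$, its mass on each neighborhood of $f$ in the topology of weak convergence tends to one almost surely.
\end{definition}

We use two basic facts about $C(\X)$: it is separable, and its Borel $\sigma$-field is generated by the point evaluations. Hence a process with continuous paths is a random element of $C(\X)$, and its independence from another variable can be checked on finitely many points at a time.

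\subsection{A formal proof of the large support property}

\begin{proof}[Proof of Lemma~\ref{lm:open}]
By~\eqref{eq:dense} and separability, there is a sequence $h_1,h_2,\ldots$ in $\mathcal S$ that is dense in $C(\X)$. Whatever the path $\lambda$, the nonempty open set $U-\lambda$ contains some $h_j$. The countably many events $\{\lambda+h_j\in U\}$ therefore cannot all be null, so
\[
 P(\lambda+h\in U)>0\qquad\text{for some fixed } h=\sum_{i=1}^m a_i\,k(z_i,\cdot).
\]
If $h=0$ we are done. Otherwise put $\xi=\sum_i a_i\lambda(z_i)$. Then $\Cov(\xi,\lambda(z))=h(z)$ for all $z$, and in particular $\Var(\xi)>0$. Set
\[
 T=\xi/\Var(\xi),\qquad R=\lambda-Th.
\]
The variable $T$ and the process $R$ are jointly Gaussian, and $\Cov(\xi,R(z))=h(z)-h(z)=0$ for all $z$. So they are independent. Let $\varphi$ be the normal density of $T$, and let $u(t)=P(R+th\in U)$. Since $\lambda+h=R+(T+1)h$ and $\lambda=R+Th$, Fubini's theorem gives
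\[
 P(\lambda+h\in U)=\int_{\mathbb R} u(t)\,\varphi(t-1)\,dt,
 \qquad
 P(\lambda\in U)=\int_{\mathbb R} u(t)\,\varphi(t)\,dt.
\]
The first integral is positive, so $u>0$ on a set of positive Lebesgue measure. As $\varphi>0$ everywhere, the second integral is positive too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $f=p_Aq$. The ratio $r=q/\pi_0$ is nonnegative and continuous on the compact set $\X$. Put $M=\epsilon+\max r$ and
\[
 U=\{w\in C(\X):\ r<M\sigma(w)<r+\epsilon\ \text{ on }\X\}.
\]
This set is open, because both gaps have positive minima on $\X$ and $\sigma$ is uniformly continuous. It contains $\sigma^{-1}\big((r+\epsilon/2)/M\big)$. Thus $P(\lambda\in U)>0$ by Lemma~\ref{lm:open}.

For $w\in U$ we have $q<M\pi_0\,\sigma(w)<q+\epsilon\pi_0$. Use the lower bound in the numerator of~\eqref{eq:map} and the upper bound in the denominator:
\[
 f_w
 \;=\;p_A\,\frac{M\pi_0\,\sigma(w)}{\int M\pi_0\,\sigma(w)\,dy}
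 \;\ge\;\frac{p_A\,q}{\int(q+\epsilon\pi_0)\,dy}
 \;\ge\;\frac{f}{1+\epsilon}.
\]
This proves the first assertion. It also gives $\KL(f,f_w)\le\log(1+\epsilon)<\epsilon$ for every $w\in U$, which proves the second.
\end{proof}

\end{document}
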